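# WHEN WITHIN-BAG PERMUTATION PRESERVES A FEATURE RANKING: SELF-DECOMPOSABLE LAWS, COUNTS, AND BINARY FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to rank the features of a spatial neighborhood is to shuffle each feature among the neighbors and record how far the predicted probability moves. The paper introducing LION showed that this importance can reverse two positive coefficients of a distance-weighted logistic model when bag size is coupled to composition. We study the same true predictor without that coupling. For i.i.d. infinitely divisible features, we prove that the order of positive coefficients is preserved under every convolution power of the feature law if and only if the law is self-decomposable. For i.i.d. Poisson counts, no reversal occurs while the logarithmic mean of the two coefficients, times the largest distance weight, is at most 1. The constant 1 is optimal. For $G$ binary features with full joint support, every sufficiently small multiple of any positive vector occurs as the importance vector under each of the $G!$ coefficient rankings. Hence no rule that reads only this vector beats random guessing in the worst case. The construction uses large coefficients and works at every fixed bag size of at least two. With one constant reference feature, it also works in LION's softmax model, where maximum likelihood still recovers the ranking.

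## 1 INTRODUCTION

A spatial assay reports what surrounds each focal cell, and the analyst wants to know *which of these measurements matter most*. The measurements may be continuous intensities, transcript counts, or binary markers. Within-bag permutation treats all three alike. It moves the values of one feature between near and distant neighbors and averages the resulting change in prediction.

*Local Influence Inference* (Anonymous, 2027; hereafter LII) introduces the LION model and asks whether this procedure recovers the order of the true coefficients. Its Theorem 2(c) reverses two Gaussian features by letting the stronger one vary only in large bags. Its Theorem 2(b) gives two matched designs that preserve the order on the logit scale. LII leaves open whether these controls hold on the probability scale, which its experiments use, and whether reversal extends to the softmax feature map.

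We answer both questions and find that matching the features is not enough. Reversal occurs even when all bags have one size and all feature entries are independent with one common law. Whether it can occur depends on that law. Our contributions are:

- **A characterization.** Every self-decomposable law, including the Gaussian, gamma, and lognormal laws, preserves the order of positive coefficients for i.i.d. features. No other infinitely divisible law does so under all its convolution powers (Theorem 1).
- **A sharp lower bound for counts.** Reversal with i.i.d. Poisson features requires the logarithmic mean of the coefficients to exceed the reciprocal of the largest distance weight. The bound is attained in the limit of slow distance decay (Theorem 2).
- **A worst-case impossibility.** For binary features with full joint support, all $G!$ rankings can produce exactly the same importance vector. This holds in the linear model and, after adding a constant reference feature, in LION (Theorem 3).

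Theorem 1 carries LII's first control to the probability scale. Proposition 1 shows that its second control fails there.

## 2 Related Work

**Failures of permutation importance.** Known failures of the importance of Breiman (2001) involve features of unequal type (Strobl et al., 2007), or dependent features that force a fitted model to extrapolate (Hooker et al., 2021; Borgonovo et al., 2026). Caraker et al. (2026) prove a ranking impossibility under collinearity. Bilodeau et al. (2024) prove one for inferring local model behavior from complete, linear attributions over rich model classes. Our failures occur at a true logistic predictor with i.i.d. features, where a permuted bag has exactly the data distribution. The closest result is Theorem 2 of LII.

**Order-preserving influence.** In linear regression with equally scaled features, permutation importance follows coefficient magnitude (Hooker et al., 2021). Datta et al. (2015) prove a similar property for a resampling influence of linear classifiers. Proposition 1(b) is an elementary statement of this kind, included to isolate the effect of staying within the bag.

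**Comparison of infinitely divisible laws.** Samorodnitsky & Taqqu (1994) express Slepian inequalities through Lévy measures. Liu & Mao (2026) characterize a diversification order over all time horizons, and show that the quantifier over horizons matters. Theorem 1 has a similar form for a different comparison. We use the classical extremality of the diagonal coupling (Tchen, 1980) and interpolation between Lévy measures (Houdré et al., 1998). The alternating weights in Theorem 3 follow the pattern of the ODD-MAX-BIT function (Beigel, 1994).

## 3 Problem Formulation: Order Preservation

**Definition 1** (Within-bag importance, following LII)**.** *A geometry consists of a bag size $n\ge2$, a law $F$ on $[0,r_{\max}]$ that is not a point mass, and a decay rate $\lambda>0$. A bag $B$ has i.i.d. distances $d_j\sim F$ and, independently of them, features $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^G$, with $G\ge2$. Its label is positive with probability $\sigma(\eta(B))$, where $\sigma$ is the sigmoid and*
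$$\eta(B)=\beta+\sum_{j=1}^n\omega_j\,\mathbf w^\top\mathbf x_j,\qquad \omega_j=\frac{e^{-\lambda d_j}}{\sum_ke^{-\lambda d_k}}.$$
*Let $B^{\pi,g}$ be the bag with column $g$ rearranged by an independent uniform permutation $\pi$. The importance of $g$ is*
$$\bar R_g=\mathbb E\big|\sigma(\eta(B^{\pi,g}))-\sigma(\eta(B))\big|.$$

**Definition 2** (Order preservation)**.** *A law $\mu$ on $\mathbb R$ is order-preserving if, when all $nG$ feature entries are i.i.d. from $\mu$,*
$$w_g>w_h>0\ \Longrightarrow\ \bar R_g\ge\bar R_h$$
*for every geometry and every $G$, $\mathbf w$, and $\beta$.*

**Exposure.** An infinitely divisible law $\mu$ has convolution powers $\mu^{*t}$ for all $t>0$. We call $t$ the exposure. For Poisson counts it scales the mean, as bin area or sequencing depth would.

**Self-decomposability.** The law of $X$ is self-decomposable if, for each $c\in(0,1)$, we have $X\overset d=cX+Y_c$ for some $Y_c$ independent of $X$. Equivalently, it is infinitely divisible with Lévy measure $k(y)|y|^{-1}dy$, where $k$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$ (Sato, 1999, §15). The class is therefore closed under convolution powers. It contains the Gaussian, stable, gamma, lognormal, and Student laws (Steutel & van Harn, 2004).

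**The softmax model.** In LII's reduced coordinates, LION has logit
$$\eta(B)=\beta+\sum_j\omega_j\,\mathbf D^\top\operatorname{softmax}(\theta\mathbf x_j),\qquad\mathbf 1^\top\mathbf D=0,\quad\theta>0.$$
Every such $\mathbf D$ comes from LION scores with the same ordering (LII, Appendix D.1).

**Notation.** Write $\bar\omega=\operatorname{ess\,sup}\max_j\omega_j$. For $a>b>0$, the logarithmic mean is $\ell(a,b)=(a-b)/\log(a/b)$, which lies between $b$ and $a$.

## 4 Theoretical Analysis

### 4.1 Laws That Preserve the Ordering

**Theorem 1** (Characterization)**.** *An infinitely divisible law $\mu$ has $\mu^{*t}$ order-preserving for every $t>0$ if and only if $\mu$ is self-decomposable. More precisely:*

(a) Sufficiency. *Every self-decomposable law is order-preserving. Unless it is a point mass, $w_g>w_h>0$ gives $\bar R_g>\bar R_h$.*

(b) Necessity. *Let $\mu$ be infinitely divisible but not self-decomposable, and let $G=2$. For every $n$ and $F$ there is a $\lambda>0$ such that, for each sufficiently small $t$, some $w_1>w_2>0$ and $\beta$ give $\bar R_1<\bar R_2$ for i.i.d. entries from $\mu^{*t}$.*

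(c) One exposure does not suffice. *The convolution of a Poisson law of mean 1 with a centered Gaussian of variance 2 is order-preserving but not self-decomposable.*

**Why self-decomposability appears.** Under such a law, the stronger feature's contribution is a copy of the weaker one's plus an independent remainder. Permuting the stronger feature moves both parts. Permuting the weaker one leaves the remainder in place, which can only reduce the expected change. For the converse, low exposure isolates single jumps of the Lévy measure. Slow decay then tests the mass near each jump size. Appendix C gives the proof.

### 4.2 A Sharp Threshold for Counts

**Theorem 2** (Coefficients needed for reversal)**.** *Let the feature entries be i.i.d. from $\mu$.*

(a) Lower bound. *Suppose $\mu$ is infinitely divisible with Lévy measure supported in $[-K,K]$, where $K>0$. For a Poisson law, $K=1$. For every geometry, every intercept, and every pair $w_g>w_h>0$,*
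$$K\,\bar\omega\,\ell(w_g,w_h)\le1\ \Longrightarrow\ \bar R_g\ge\bar R_h.$$

(b) Sharpness. *Let $G=2$, $w_1>w_2>0$, and $\ell(w_1,w_2)>n$. For every $F$ and every sufficiently small $\lambda$, some intercept and Poisson law give $\bar R_1<\bar R_2$. Since $\bar\omega\to1/n$ as $\lambda\to0$, the constant 1 in (a) cannot be increased.*

(c) Complete reversal. *Let $\mu$ be any law on $[0,\infty)$ with $0<\mu(\{0\})<1$. For every geometry, $G$, $\beta$, and $L>1$, there are $w_1>\dots>w_G>0$ with $\bar R_{g+1}>L\bar R_g$ for all $g<G$.*

**Why counts behave differently.** Permutation cannot remove a count from the bag. If a feature is strong enough to saturate the prediction even from the farthest position, moving it has almost no effect. A weaker feature remains sensitive to position.

**Interpretation.** Poisson features are never reversed if no single count in a single neighbor can move the logit by more than 1. This condition places no restriction on the Poisson mean or on the range of the full logit. Part (c) covers negative binomial and zero-inflated counts, also after the transformation $\log(1+x)$. Appendix D gives the proof.

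### 4.3 Binary Features: One Importance Vector for Every Ranking

**Theorem 3** (Importance does not determine the ranking)**.** *Fix a geometry and a feature distribution on $\{0,1\}^{n\times G}$ that gives every array positive probability, such as i.i.d. fair coins. Fix $\mathbf r\in(0,\infty)^G$. For every sufficiently small $\varepsilon>0$ and every strict ranking of the $G$ features:*

(a) Linear model. *Some intercept and positive coefficients with that ranking give $(\bar R_1,\dots,\bar R_G)=\varepsilon\mathbf r$ exactly.*

(b) LION. *Add one reference feature that is always zero. Some LION model, with $D_1,\dots,D_G$ positive and ranked as prescribed, gives the same importances. Its logit increases in each binary entry. Its parameters $(\lambda,\theta,\mathbf D,\beta)$ are identified by the conditional label law.*

*Consequently, in either model, any randomized rule that sees only the design and the exact importance vector has worst-case success probability at most $1/G!$ for the ranking, and at most $1/G$ for the top feature.*

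**Why any vector can occur.** The coefficients decrease geometrically, and the intercept makes successive features break ties in alternating directions. Each feature overrides all weaker ones by a margin. Its importance is exponentially small in that margin, and the margins can be chosen freely without changing the ranking. Appendix E gives the proof.

**Interpretation.** The identification in (b) is assumption (A1) of LII. Features and distances are bounded, so LII's Theorem 1 applies to i.i.d. bags. Maximum likelihood over a compact set with the truth in its interior therefore recovers the ranking consistently. The labels contain the ranking, and the importance readout discards it.

### 4.4 Two Controls

**Proposition 1** (Matched composition and resampling)**.** *Fix a geometry.*

(a) Equal varying fractions can fail. *Let two independent columns each consist of i.i.d. $\mathcal N(0,1)$ entries with probability $q\in(0,1)$, and of one repeated $\mathcal N(0,1)$ draw otherwise. For every $w_2>0$ and all sufficiently large $w_1$, some intercept gives $\bar R_1<\bar R_2$.*

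(b) Resampling preserves the order. *Let the entries be i.i.d. from any law that is not a point mass. Define $\widetilde R_g$ like $\bar R_g$, but replace column $g$ by an independent copy. Then $w_g>w_h>0$ implies $\widetilde R_g>\widetilde R_h$.*

The design in (a) satisfies LII's second control, so that control is specific to the logit scale. Part (b) shows that, for i.i.d. features, taking the column from another bag removes the reversals above. Appendix F proves both parts.

## 5 Numerical Check

Take $n=2$, distances uniform on $\{0,1\}$, $\lambda=\log2$, fair-coin features, $\mathbf w=(9,3)$, and $\beta=0$. The prediction changes only if the distances differ, the permuted column is nonconstant, and $\pi$ is the swap. This event has probability $1/8$. Averaging over the four values of the other column gives
$$\bar R_1=\frac1{32}\sum_{k=0}^3[\sigma(6+k)-\sigma(3+k)]\approx0.0022,\qquad \bar R_2=\frac1{32}\sum_{k=0}^3[\sigma(2+3k)-\sigma(1+3k)]\approx0.0051.$$
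The feature with three times the coefficient receives less than half the importance.

## 6 Conclusion

For i.i.d. infinitely divisible features, within-bag importance preserves the order of positive coefficients at every exposure exactly when the feature law is self-decomposable. Poisson counts preserve it below a sharp threshold. For fully supported binary features and unrestricted coefficients, the importance vector can be the same under every ranking, including in LION with a constant reference feature. Classifying the order-preserving laws at a single exposure remains open.

## A LIMITATIONS

All results concern absolute probability changes at the true predictor, with features independent of distances. Theorems 1 and 2 assume i.i.d. entries and compare positive coefficients. Their positive parts extend by averaging to random bag sizes that are independent of the feature values. Theorem 2(a) does not cover Bernoulli or negative binomial features, and we prove its sharpness only as $\lambda\to0$. Theorem 3 uses large coefficients and small importances, and its LION version uses a small inverse temperature. We do not claim that these mechanisms explain LII's benchmark results.

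## B COMPARISON TOOLS

Throughout the proofs, $a=w_g>b=w_h>0$, and $H$ is the intercept plus the contribution of all columns other than $g,h$. Put $\boldsymbol\omega'=\boldsymbol\omega\circ\pi^{-1}$. Permuting a column $\mathbf x\in\mathbb R^n$ replaces $\boldsymbol\omega\cdot\mathbf x$ by $\boldsymbol\omega'\cdot\mathbf x$. The event $\boldsymbol\omega\ne\boldsymbol\omega'$ has positive probability. Write $\Delta(s,s')=|\sigma(s)-\sigma(s')|$.

### B.1 A crossing identity

**Lemma 1.** *If $Z$ and $Z'$ have the same law, then*
$$\mathbb E\Delta(s+Z,s'+Z')-\mathbb E\Delta(s+Z,s'+Z)=\begin{cases}2\,\mathbb E\big(\sigma(s+Z)-\sigma(s'+Z')\big)_+,&s\le s',\\[2pt]2\,\mathbb E\big(\sigma(s'+Z')-\sigma(s+Z)\big)_+,&s>s'.\end{cases}$$

*Proof.* For $s\le s'$, apply $|p-p'|=p'-p+2(p-p')_+$ to both terms. The linear parts cancel in expectation, and the positive part in the second term is zero. For $s>s'$, use $|p-p'|=p-p'+2(p'-p)_+$ instead. ∎

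### B.2 Interpolation between the two permutations

Let $\mu$ be compound Poisson with finite Lévy measure $\nu$, and condition on $(\boldsymbol\omega,\pi,H)$. Let $P_x$ be the sum over $j$ of the images of $\nu$ under $y\mapsto xy(\omega_j,\omega'_j)$. Define $Q_x$ in the same way from $y\mapsto xy(\omega_j,\omega_j)$.

The pair of original and permuted logits equals $(H,H)$ plus a compound Poisson vector. Its Lévy measure is $\Pi_1=P_a+Q_b$ when $g$ is permuted, and $\Pi_0=P_b+Q_a$ when $h$ is permuted. Let $\mathbf W_u$ be the corresponding pair for $\Pi_u=u\Pi_1+(1-u)\Pi_0$.

The total mass $|\Pi_u|$ does not depend on $u$. Differentiating the series $e^{-|\Pi_u|}\sum_k\Pi_u^{*k}/k!$ therefore convolves it with $\Pi_1-\Pi_0$, which gives
$$\frac d{du}\mathbb E\Delta(\mathbf W_u)=\mathbb E\int\big[J_{\mathbf W_u}(ay)-J_{\mathbf W_u}(by)\big]\,\nu(dy),\tag{1}$$
where
$$J_{s,s'}(x)=\sum_j\big[\Delta(s+x\omega_j,s'+x\omega'_j)-\Delta(s+x\omega_j,s'+x\omega_j)\big].$$
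Formula (1) also holds after adding to $\mathbf W_u$ an independent vector whose law does not depend on $u$.

Apply Lemma 1 to $(Z,Z')=x(\omega_j,\omega'_j)$ with $j$ uniform. For $x>0$ and $s\le s'$,
$$\begin{aligned}J_{s,s'}(x)&=2\sum_j\big(\sigma(s+x\omega_j)-\sigma(s'+x\omega'_j)\big)_+\\&=2\sum_j\int_0^{\omega_j}\mathbb 1\Big\{p>\omega'_j+\frac{s'-s}x\Big\}\,x\,\sigma'(s+xp)\,dp.\end{aligned}\tag{2}$$
For $s>s'$, the same formula holds with $(s,\boldsymbol\omega)$ and $(s',\boldsymbol\omega')$ exchanged. For $x<0$, we have $J_{s,s'}(x)=J_{-s,-s'}(-x)$.

### B.3 Low exposure and slow decay

Let $G=2$, $w_1,w_2>0$, and $\beta=0$. Let the entries be i.i.d. from $\mu^{*t}$, where $\mu$ has Lévy measure $\nu$. For a bounded nondecreasing $C^1$ function $\varphi$, let $R^\varphi_g$ be the importance with $\varphi$ in place of $\sigma$.

**Lemma 2.** *Suppose that $\varphi'$ has compact support in $\mathbb R\setminus\{0\}$, or that $\mu$ is Poisson. Then*
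$$\lim_{\lambda\to0}\lim_{t\to0}\frac{R_g^\varphi}{\lambda t}=C\int\Big|\frac{w_gy}n\Big|\,\varphi'\Big(\frac{w_gy}n\Big)\,\nu(dy),\qquad C=\mathbb E\sum_j|d_j-d_{\pi^{-1}(j)}|>0.$$

*Proof.* A Lévy process $\mathbf Y_t$ with Lévy measure $\Pi$ satisfies $t^{-1}\mathbb Ef(\mathbf Y_t)\to\int f\,d\Pi$ for every bounded continuous $f$ that vanishes near the origin (Sato, 1999, Corollary 8.9). Given $(\boldsymbol\omega,\pi)$, the pair of logits is such a process. Its Lévy measure is $P_{w_g}+Q_{w_h}$, where $h$ is the other feature.

Take $f(s,s')=|\varphi(s)-\varphi(s')|$. In the first case $f$ vanishes near the origin, so the limit applies. In the Poisson case it follows directly, because $f(0,0)=0$ and two or more counts occur with probability $O(t^2)$.

In both cases $f$ is zero unless some entry exceeds a fixed positive number in absolute value. That event has probability $O(t)$ and does not depend on $(\boldsymbol\omega,\pi)$. Since $f$ also vanishes on the diagonal, dominated convergence gives
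$$\lim_{t\to0}t^{-1}R_g^\varphi=\mathbb E\sum_j\int\big|\varphi(w_gy\omega_j)-\varphi(w_gy\omega'_j)\big|\,\nu(dy).$$
Uniformly in the distances,
$$\omega_j=\frac1n+O(\lambda),\qquad\omega_j-\omega'_j=-\frac\lambda n\big(d_j-d_{\pi^{-1}(j)}\big)+O(\lambda^2).$$
For small $\lambda$, only $y$ in a fixed compact subset of $\mathbb R\setminus\{0\}$ contributes, and $\nu$ is finite there. The mean value theorem and dominated convergence finish the proof. ∎

## C PROOF OF THEOREM 1

The equivalence follows from (a) and (b), because convolution powers of a self-decomposable law are self-decomposable.

### C.1 Sufficiency

Write $aX\overset d=bX+\zeta$, with $\zeta$ independent of $X\sim\mu$. Condition on $(\boldsymbol\omega,\pi,H)$. Take independent vectors $\mathbf x,\mathbf y,\boldsymbol\zeta\in\mathbb R^n$ with i.i.d. entries distributed as $X$, $X$, and $\zeta$. Set
$$S=H+b\,\boldsymbol\omega\cdot\mathbf x+b\,\boldsymbol\omega\cdot\mathbf y,\qquad S'=H+b\,\boldsymbol\omega'\cdot\mathbf x+b\,\boldsymbol\omega\cdot\mathbf y,$$
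$$Z=\boldsymbol\omega\cdot\boldsymbol\zeta,\qquad Z'=\boldsymbol\omega'\cdot\boldsymbol\zeta.$$

Columns $g$ and $h$, multiplied by their coefficients, have the joint law of $(b\mathbf x+\boldsymbol\zeta,\,b\mathbf y)$. So permuting $g$ gives the logit pair $(S+Z,S'+Z')$. They also have the joint law of $(b\mathbf y+\boldsymbol\zeta,\,b\mathbf x)$. So permuting $h$ gives the pair $(S+Z,S'+Z)$.

The variables $Z$ and $Z'$ have the same law, and $(Z,Z')$ is independent of $(S,S')$. Applying Lemma 1 conditionally on $(S,S')$ and averaging gives $\bar R_g\ge\bar R_h$.

**Strictness.** Suppose $\mu$ is not a point mass. Then $\zeta$ is not constant, since otherwise $|\hat\mu(s)|=|\hat\mu((b/a)^ks)|\to1$ for every $s$. Let $z\ne z'$ be support points of $\zeta$, and suppose $\omega_j\ne\omega'_j$.

The entries of $\boldsymbol\omega-\boldsymbol\omega'$ sum to zero. Hence the support of $Z-Z'$ contains both numbers $\pm(z-z')(\omega_j-\omega'_j)$, and the support of $S-S'$ contains 0. Choose $\epsilon>0$ such that $Z-Z'>\epsilon$ and $Z'-Z>\epsilon$ both have positive probability. The right side of Lemma 1 is then positive on the event $|S-S'|<\epsilon$, which has positive probability. ∎

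### C.2 Necessity

Let $\nu$ be the Lévy measure of $\mu$. Suppose that $x\mapsto\int\psi(xy)\,\nu(dy)$ were nondecreasing on $(0,\infty)$ for every continuous $\psi\ge0$ with compact support in $\mathbb R\setminus\{0\}$. Then $\nu$ would dominate its image $\nu_c$ under $y\mapsto cy$ for each $c\in(0,1)$. The ratio $\hat\mu(s)/\hat\mu(cs)$ would have Lévy–Khintchine form, with Lévy measure $\nu-\nu_c$ and nonnegative Gaussian variance. So $\mu$ would be self-decomposable.

Therefore some such $\psi$ and some $a>b>0$ satisfy
$$\int\psi(ay/n)\,\nu(dy)<\int\psi(by/n)\,\nu(dy).$$
Take $\mathbf w=(a,b)$ and $\varphi(x)=\int_{-\infty}^x\psi(z)|z|^{-1}dz$. By Lemma 2, we can fix $\lambda$ so that $R_1^\varphi<R_2^\varphi$ for all sufficiently small $t$.

**Returning to the sigmoid.** Fix such a $t$. Let $q_g(s)$ be the probability that exactly one of $\eta(B)$ and $\eta(B^{\pi,g})$ exceeds $s$. By Fubini's theorem, $R_g^\varphi=\int\varphi'(s)q_g(s)\,ds$. Thus $q_1(s)<q_2(s)$ on a set of positive Lebesgue measure.

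Choose $s$ in this set that is not an atom of the original logit or of either permuted logit. As $N\to\infty$, the logistic model with coefficients $(Na,Nb)$ and intercept $-Ns$ has $\bar R_g\to q_g(s)$ by bounded convergence. A sufficiently large $N$ gives the reversal. ∎

### C.3 One exposure does not suffice

The Lévy measure of this law is a unit mass at 1, so the law is not self-decomposable. We show that the gain from its Gaussian part outweighs any loss from its jumps.

Condition on $(\boldsymbol\omega,\pi,H)$. We may assume $V=\|\boldsymbol\omega-\boldsymbol\omega'\|^2>0$, since otherwise neither permutation changes the logit. Define
$$\mathbf M=\sum_j\binom{\omega_j}{\omega'_j}\binom{\omega_j}{\omega'_j}^{\!\top},\qquad\mathbf N=\|\boldsymbol\omega\|^2\,\mathbf 1\mathbf 1^\top,$$
$$\Gamma_\alpha=2\big[(\alpha a^2+(1-\alpha)b^2)\,\mathbf M+((1-\alpha)a^2+\alpha b^2)\,\mathbf N\big],\qquad\alpha\in[0,1].$$
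The vectors $\boldsymbol\omega$ and $\boldsymbol\omega'$ are not proportional, so $\mathbf M$ and $\Gamma_\alpha$ are positive definite.

Take $\mathbf W_u$ from Appendix B.2 for the Poisson part, and add an independent $\mathcal N(0,\Gamma_\alpha)$ vector. Let $f$ be the density of the sum, and put
$$\Psi(\alpha,u)=\int_{\mathbb R^2}\Delta(s,s')f(s,s')\,ds\,ds',\qquad I=\int\sigma'(z)f(z,z)\,dz.$$
The conditional importances of $g$ and $h$ are $\Psi(1,1)$ and $\Psi(0,0)$. Because $f$ is a Poisson mixture of translates of one nondegenerate Gaussian density, $\Psi$ is $C^1$ and we may differentiate under the integrals.

**The Gaussian gain.** The matrix $\mathbf M-\mathbf N$ has zero diagonal and off-diagonal entries $-V/2$. The heat equation gives $\partial_\alpha f=-(a^2-b^2)V\,\partial_1\partial_2f$. Also,
$$\Delta(s,s')=\int\sigma'(z)\big[\mathbb 1_{s>z}+\mathbb 1_{s'>z}-2\,\mathbb 1_{s>z}\mathbb 1_{s'>z}\big]\,dz.$$
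Integrating this against $\partial_1\partial_2f$ gives $-2I$. Hence
$$\partial_\alpha\Psi=2(a^2-b^2)VI\ge0.\tag{3}$$

**The jump loss.** Let $\mathcal T_j$ be the triangle with vertices $(\omega_j,\omega'_j)$, $(\omega_j,\omega_j)$, and $(\omega'_j,\omega'_j)$. These triangles have total area $V/2$. Write each positive part in (2), and in its counterpart for $s>s'$, as an integral of $\sigma'(z)$. Substituting $(s,s')=z\mathbf 1-x\mathbf v$ gives, for $x>0$,
$$\int J_{s,s'}(x)f(s,s')\,ds\,ds'=2\sum_j\int\sigma'(z)\int_{\mathcal T_j}x^2f(z\mathbf 1-x\mathbf v)\,d\mathbf v\,dz.\tag{4}$$

Let $\alpha\in[\frac14,\frac34]$, so that $\Gamma_\alpha\succeq\frac{a^2}2(\mathbf M+\mathbf N)$. Each vertex $\mathbf v$ of $\mathcal T_j$ satisfies $\mathbf v\mathbf v^\top\preceq\mathbf M+\mathbf N$. By convexity, $\mathbf v^\top\Gamma_\alpha^{-1}\mathbf v\le2/a^2$ on all of $\mathcal T_j$.

Fix $z$ and $\mathbf v\in\mathcal T_j$, and let $k(x)=f(z\mathbf 1-x\mathbf v)$. The function $\log f(\mathbf s)+\frac12\mathbf s^\top\Gamma_\alpha^{-1}\mathbf s$ is convex, because it is the logarithm of a positive mixture of exponentials of linear functions. Thus $(\log k)''\ge-2/a^2$.

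For $0<x\le a$, put $\kappa=-x(\log k)'(x)$. Taylor's formula at $x$ gives $\log k(0)\ge\log k(x)+\kappa-1$. If $\kappa\ge0$, then
$$-xk'(x)=\kappa\,k(x)\le\kappa e^{1-\kappa}k(0)\le k(0).$$
The bound $-xk'(x)\le k(0)$ is immediate if $\kappa<0$. In either case $(x^2k(x))'\ge-xf(z,z)$. Integrating from $b$ to $a$ and using (1), (3), and (4),
$$\partial_u\Psi\ge-\tfrac12(a^2-b^2)VI=-\tfrac14\,\partial_\alpha\Psi.$$

Follow the polygonal path $(0,0)\to(\frac14,0)\to(\frac34,1)\to(1,1)$ in the $(\alpha,u)$ plane. On the first and last segments, $\Psi$ is nondecreasing by (3). On the middle segment its derivative in $u$ is $\frac12\partial_\alpha\Psi+\partial_u\Psi\ge0$. Hence $\Psi(1,1)\ge\Psi(0,0)$, and averaging completes the proof. ∎

## D PROOF OF THEOREM 2

### D.1 The lower bound

First let $\mu$ be compound Poisson. By (1), it suffices to show that $J_{s,s'}(ay)\ge J_{s,s'}(by)$ for all $s,s'$ and $0<|y|\le K$. By the symmetries stated after (2), we may take $y>0$ and $s\le s'$.

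The indicator in (2) is nondecreasing in $x$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, the other factor satisfies, for $0\le p\le\bar\omega$,
$$\frac{ay\,\sigma'(s+ayp)}{by\,\sigma'(s+byp)}\ge\frac ab\,e^{-(a-b)K\bar\omega}\ge1.$$
The last inequality is the hypothesis $K\bar\omega\,\ell(a,b)\le1$. This proves the compound Poisson case.

A general $\mu$ as in (a) is a weak limit of translated compound Poisson laws with jumps in $[-K,K]$. To obtain them, truncate the small jumps and approximate the Gaussian part by frequent small symmetric jumps. Translation only changes the intercept, because the weights sum to one. The inequality passes to the limit because $\Delta$ is bounded and continuous. ∎

### D.2 Sharpness

Put $(a,b)=(w_1,w_2)$. Since $\ell(a,b)>n$,
$$\lim_{\beta\to\infty}\frac{a\,\sigma'(\beta+a/n)}{b\,\sigma'(\beta+b/n)}=\frac ab\,e^{-(a-b)/n}<1.$$
Fix a $\beta$ for which the ratio is below one. Apply Lemma 2 with $\varphi=\sigma(\beta+\cdot)$ and the Poisson law of mean 1. It gives $\bar R_1<\bar R_2$ for every sufficiently small $\lambda$ and then every sufficiently small Poisson mean $t$. ∎

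### D.3 Complete reversal

For a column $\mathbf x$, put $U=\boldsymbol\omega\cdot\mathbf x$ and $U'=\boldsymbol\omega'\cdot\mathbf x$. For any positive coefficients,
$$\mu(\{0\})^{n(G-1)}\,\mathbb E\Delta(\beta+w_gU,\beta+w_gU')\ \le\ \bar R_g\ \le\ e^{-\beta}\,\mathbb E\big|e^{-w_gU}-e^{-w_gU'}\big|.$$
The lower bound keeps only the event that all other columns are zero. The upper bound uses $\sigma'(s)\le e^{-s}$ and the nonnegativity of the other columns. Neither bound involves the other coefficients.

The lower bound is positive for every $w_g>0$, because $\Pr(U\ne U')>0$. The upper bound tends to zero as $w_g\to\infty$, because $U$ and $U'$ are either both zero or both positive.

Set $w_G=1$. Given $w_{g+1}$, choose $w_g>w_{g+1}$ so large that $L$ times its upper bound is below the lower bound for $w_{g+1}$. ∎

## E PROOF OF THEOREM 3

The hypotheses are unchanged by relabeling the features, and there are finitely many rankings. It therefore suffices to treat the ranking $w_1>\dots>w_G$.

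### E.1 Construction

Let $m=\operatorname{ess\,inf}\min_j\omega_j$. Then $m>0$ because distances are bounded, and $m<1/n$ because they are unequal with positive probability.

For margins $\boldsymbol\gamma\in(0,\infty)^G$, define by downward recursion
$$C_g=w_{g+1}+w_{g+3}+\cdots,\qquad w_g=\frac{\gamma_g+C_g}m,$$
where the sum stops at index $G$. These coefficients are positive, and $w_g>nw_{g+1}$. Set $\beta=-\sum_{g\text{ even}}w_g$.

Recode the entries as $\xi_{jg}=x_{jg}$ for odd $g$ and $\xi_{jg}=1-x_{jg}$ for even $g$. With $U_g=\sum_j\omega_j\xi_{jg}\in[0,1]$,
$$\eta=\sum_g(-1)^{g+1}w_gU_g.$$

Write $\varepsilon=e^{-T}$ and restrict $\boldsymbol\gamma$ to the box $[T/2,2T]^G$. Since $\mathbf w$ is linear in $\boldsymbol\gamma$, there is a constant $A=A(m,G)$ such that $T/2\le w_g\le AT$ on this box.

### E.2 Each margin controls one importance

**Upper bound.** Permuting a constant column changes nothing. If column $g$ is nonconstant, then $U_g\in[m,1-m]$ both before and after permutation. Let $k\le g$ index the first nonzero recoded column. Permutation does not change $k$.

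If $k=g$, then $(-1)^{k+1}\eta\ge mw_g-C_g=\gamma_g$.

If $k<g$, feature $g$ contributes at least $mw_g$ to $(-1)^{k+1}\eta$ when $g-k$ is even. It contributes at least $-w_g+mw_g$ when $g-k$ is odd, and then $w_g$ is a term of $C_k$. In either case,
$$(-1)^{k+1}\eta\ge mw_k-C_k+mw_g\ge\gamma_g.$$

Thus the two logits have the same sign, and both have absolute value at least $\gamma_g$. It follows that
$$\bar R_g\le e^{-\gamma_g}.\tag{5}$$

**Lower bound.** Fix $0<\delta<\min\{1/n-m,\ 1/(4A)\}$. Consider the event that:

- $\min_j\omega_j\le m+\delta$;
- recoded column $g$ has a single 1, at a farthest instance, and $\pi$ moves it to a nearest instance;
- recoded columns $g+1,g+3,\dots$ are all ones, and the remaining columns other than $g$ are all zeros.

By full support and independence, this event has a positive probability that does not depend on $T$ or $\boldsymbol\gamma$. On it, the signed logit $s=(-1)^{g+1}\eta=w_gU_g-C_g$ lies in $[\gamma_g,\gamma_g+T/4]$.

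Permutation increases $s$ by at least $(1/n-m-\delta)w_g$, which exceeds 1 for large $T$. For $s\ge0$, we have $\sigma(s+1)-\sigma(s)\ge e^{-s-1}/4$. Hence, for a constant $c>0$ and all large $T$,
$$\bar R_g\ge c\,e^{-\gamma_g-T/4}.\tag{6}$$

### E.3 Exact importances

For all large $T$, inequalities (5) and (6) give
$$\bar R_g>e^{-T}r_g\quad\text{when }\gamma_g=T/2,\qquad\bar R_g<e^{-T}r_g\quad\text{when }\gamma_g=2T.\tag{7}$$
The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^G$ to $\mathbb R^G$ has a zero if, for each $g$, its $g$th component has opposite signs on the two faces normal to coordinate $g$ (Kulpa, 1997). The map $\boldsymbol\gamma\mapsto(\bar R_g-e^{-T}r_g)_g$ is continuous by bounded convergence. Its zero proves (a).

### E.4 The softmax model

Give the reference feature index 0, and put $\rho=e^\theta-1$. For a binary instance $\mathbf x$ with $|\mathbf x|$ ones,
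$$\operatorname{softmax}(\theta\mathbf x)_g=\frac{1+\rho x_g}{G+1+\rho|\mathbf x|}.$$
Set $D_g=(G+1)w_g/\rho$ for $g\ge1$, and $D_0=-\sum_{g\ge1}D_g$. The LION logit becomes
$$\beta+\sum_j\omega_j\,\frac{\mathbf w^\top\mathbf x_j}{1+\rho|\mathbf x_j|/(G+1)}.$$

Fix $T$ and let $\rho\to0$. This logit converges to the linear one, uniformly over bags and over the box of margins. For small $\rho$ it increases in each binary entry, and the strict inequalities (7) persist on the compact faces. The Poincaré–Miranda theorem again gives importances exactly $\varepsilon\mathbf r$.

**Identification.** Every binary array has positive probability and is independent of the distances. The conditional label law therefore determines the logit on each array, for almost every distance vector. These logits determine the parameters in four steps:

1. The all-zero bag gives $\beta$.
2. The bag whose instances all equal $\mathbf e_g$ gives $h_g=\rho D_g/(G+1+\rho)>0$.
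3. The bag whose instances all equal $\mathbf e_1+\mathbf e_2$ gives $(h_1+h_2)(G+1+\rho)/(G+1+2\rho)$. The last factor is strictly decreasing in $\rho$, so this determines $\theta$ and then $\mathbf D$.
4. Placing a single $\mathbf e_1$ at instance 1, or at instance 2, gives $\omega_1/\omega_2=e^{-\lambda(d_1-d_2)}$. Since $d_1\ne d_2$ with positive probability, this determines $\lambda$.

This proves (b).

### E.5 The lower bound for decoding

Choose one model for each of the $G!$ rankings, all with the same design and the same importance vector. A rule that sees only these data has one output distribution across all the models. Averaged over them, it finds the ranking with probability at most $1/G!$ and the top feature with probability at most $1/G$. Its worst-case success probabilities are no larger. ∎

## F PROOF OF PROPOSITION 1

### F.1 Equal varying fractions

As $\beta\to-\infty$, we have $e^{-\beta}\Delta(\beta+s,\beta+s')\to|e^s-e^{s'}|$, with dominating function $e^s+e^{s'}$. So each $e^{-\beta}\bar R_g$ has a limit.

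Feature 1 contributes only when its column varies. Its weighted sum is then conditionally Gaussian with variance $\|\boldsymbol\omega\|^2\le\bar\omega<1$. Therefore
$$\lim e^{-\beta}\bar R_1\le2\,e^{\bar\omega w_1^2/2+w_2^2/2}.$$
For feature 2, keep only the event that column 1 is constant and column 2 varies. With $\mathbf x$ standard Gaussian in $\mathbb R^n$,
$$\lim e^{-\beta}\bar R_2\ge q(1-q)\,e^{w_1^2/2}\;\mathbb E\big|e^{w_2\boldsymbol\omega\cdot\mathbf x}-e^{w_2\boldsymbol\omega'\cdot\mathbf x}\big|.$$
The last expectation is positive and does not depend on $w_1$. Since $\bar\omega<1$, the second limit exceeds the first for all large $w_1$. A sufficiently negative intercept then gives the reversal. ∎

### F.2 Resampling

Condition on $(\boldsymbol\omega,H)$. Let $Z_1,Z_2,Z_3$ be independent copies of a weighted column sum, with order statistics $Z_{(1)}\le Z_{(2)}\le Z_{(3)}$. From $\Delta(s,s')=\sigma(s)+\sigma(s')-2\sigma(s\wedge s')$,
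$$\widetilde R_g-\widetilde R_h=2\,\mathbb E\big[\sigma\big(H+aZ_1+b(Z_2\wedge Z_3)\big)-\sigma\big(H+bZ_1+a(Z_2\wedge Z_3)\big)\big].$$
Given the order statistics, the pair $(Z_1,Z_2\wedge Z_3)$ is equally likely to be $(Z_{(1)},Z_{(2)})$, $(Z_{(2)},Z_{(1)})$, or $(Z_{(3)},Z_{(1)})$. The first two cases cancel, leaving
$$\widetilde R_g-\widetilde R_h=\tfrac23\,\mathbb E\big[\sigma(H+aZ_{(3)}+bZ_{(1)})-\sigma(H+bZ_{(3)}+aZ_{(1)})\big].$$
The two arguments differ by $(a-b)(Z_{(3)}-Z_{(1)})$, which is nonnegative and is positive with positive probability. ∎
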